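# Optimal Budget Allocation in Data Markets for Every Batch Size and All Numbers of Switches at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A data market trains a consumer's model by buying updates from $n$ providers, $K$ at a time, until a budget of $B$ updates is spent. Its *budget allocation* is judged by the regret against the best provider sequence with at most $m$ segments. Zhao, Lyu, Castro Fernandez and Kolar (2023) state a bound of order $\sqrt{nmKB\log(nB)}$ for a sampler tuned with $m$. A market does not know $m$, and its utilities react to its own purchases. For $K=1$, it is known that no algorithm is then optimal for every $m$.

We determine, up to universal constants and for all $n$, $K$ and $B$, which regret guarantees can hold for all $m$ at once. We give a mirror descent sampler with one parameter and prove that every allocation rule is matched, simultaneously for all $m$, by one value of this parameter. For known $m$, the sampler improves the bound above by a factor of order at least $\sqrt{\min\{n,K\}}$ and is minimax optimal. For unknown $m$, we find the exact order of the price of adaptation. Whenever sublinear regret is possible over $T$ rounds, this price is bounded if and only if $K=\Omega(n\sqrt{T/\log n})$.

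## 1 Introduction

A consumer who pays a data market to train a model wants the money spent on the providers who improve that model most. The market can find these providers only by buying their updates, and their identity changes as training proceeds.

Consider a clinic that trains a diagnostic model on data held by several hospitals. One hospital may be the best source throughout, or the best source may change many times. Frequent checks on weak sources waste money in the first case, while rare checks miss the changes in the second. The market must choose a rule without knowing which case it faces.

Zhao et al. (2023) model this as an online learning problem with $T$ rounds, $K$ purchases per round and budget $B=KT$. Their main theorem states that an online stochastic mirror descent (OSMD) sampler with parameters $\alpha,\eta$ has regret

$$
R_B(m)\le \alpha B+\frac{\eta nB}{2}+\frac{mK\log(n/\alpha)}{\eta} \tag{1}
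$$

against sequences with at most $m-1$ switches. Tuning with $m$ gives $O(\sqrt{nmKB\log(nB)})$. This leaves open the true cost of buying in batches, and the best guarantee available when $m$ is unknown.

In this paper, we answer both questions. For $\alpha\in(0,1]$, define

$$
F_\alpha(m)=\min\left\{B,\ \ \alpha B+\sqrt{mBK\log n}+\frac n\alpha\left[\log n+(m-1)\log\Big(n+\frac{\alpha B}{m}\Big)\right]\right\}. \tag{2}
$$

The three terms are the costs of exploration, of committing $K$ purchases at a time, and of discovering a new best provider. We show that the curves $F_\alpha$ are, up to universal constants, exactly the optimal regret curves.

**Contributions:**

- We give a sampler that does not use $m$ and has regret $O(F_\alpha(m))$ for every $m$ (Theorem 4.1). The protocol, regret and boundedness assumption are those of (1).
- We prove that every allocation rule has worst-case regret $\Omega(F_\alpha(m))$ for a single $\alpha$ and all $m$ (Theorem 4.2).
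- We deduce the minimax regret for every batch size, and the exact order of the loss from not knowing $m$ (Corollaries 4.3 and 4.4).

To our knowledge, the characterization of all attainable regret curves is new even for $K=1$.

**Notation:** Let $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Logarithms are natural and $0\log0=0$. We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Throughout, $n\ge2$, $K\ge1$ and $m\in[T]$.

**Organization:** Section 2 reviews earlier work and Section 3 sets up the market. Section 4 presents the sampler and its guarantees, and Section 5 concludes. The proofs are in Appendix A, with supporting lemmas in Appendix B.

## 2 Related Work

The market model and regret are due to Zhao et al. (2023). We compare with (1) as stated but do not use it. Its proof applies $e^x-1-x\le x^2/2$ to arguments that may be positive, and replaces utilities by their estimates inside a maximum.

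For $K=1$, the problem is that of tracking the best arm. With $m$ known, Auer et al. (2002) obtain order $\sqrt{nmT\log(nT)}$ against a fixed sequence. Audibert and Bubeck (2010) and Neu (2015) give high-probability bounds of this type, which cover sequences chosen in hindsight. With $m$ unknown, Zhang (2026) obtains $O(\sqrt{nmT}\log^4T)$ against an oblivious adversary. That result does not cover a market, whose utilities depend on earlier purchases. Against an adaptive adversary, Marinov and Zimmert (2021) show that the optimal rate cannot hold for all $m$ together. Theirs is the closest predecessor of our lower bound.

Additive dependence on $n$ and a delay is known for static regret in delayed bandits (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020). Like the latter, we assign the two costs to two regularizers. Under full information, optimal switching regret needs no knowledge of the switches (Pasteris et al., 2024).

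Our sampler uses implicit exploration (Kocák et al., 2014; Neu, 2015) and a shifted entropy (Buchbinder et al., 2012). It also uses copies of each action with different learning rates and correction terms (Chen et al., 2021), and a regularizer related to the log-barrier of Agarwal et al. (2017).

The lower bounds combine a hidden change, as in Garivier and Moulines (2011), with the statistic of Shiryaev (1963) and Roberts (1966). The idea of switching off good arms to force a factor $\log n$ comes from Bacchiocchi et al. (2026), who obtain $\sqrt{nT\log n}$ for $K=m=1$. Lemma B.4 is the construction of Ben-David et al. (2009).

## 3 Preliminaries and Market Model

**Data Consumer** supplies a utility $U$ with values in $[0,1]$, an initial parameter $w^0$ and a budget $B=KT$.

**Data Providers** supply arbitrary update oracles $\mathcal O_i$. For given step sizes $\gamma^t>0$, write

$$
g_i^t=\mathcal O_i(w^t),\qquad v_i^t=U(w^t+\gamma^tg_i^t),\qquad \Delta U_i^t=v_i^t-U(w^t).
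$$

The oracles may be randomized. Given the past, the vector $v^t$ is independent of the purchases in round $t$.

**Market Arbiter** makes $K$ purchases in each round $t=0,\dots,T-1$, with repetitions allowed. Let $N_i^t$ be the number made from provider $i$. The arbiter sees $g_i^t$ and $v_i^t$ when $N_i^t\ge1$, and the model becomes $w^{t+1}=w^t+(\gamma^t/K)\sum_iN_i^tg_i^t$. We call any randomized rule for choosing $N^t$ from past observations an *arbiter*.

Let $\Gamma_m\subseteq[n]^T$ consist of the sequences with at most $m-1$ switches. The regret is

$$
R_B(m)=\mathbb E\max_{a\in\Gamma_m}\mathrm{Reg}(a),\qquad
\mathrm{Reg}(a)=\sum_t\Big(K\Delta U^t_{a^t}-\sum_iN_i^t\Delta U_i^t\Big)=\sum_t\big(Kv^t_{a^t}-\langle N^t,v^t\rangle\big).
$$

In particular, $R_B(m)\le B$. The *regret curve* $\mathcal R(m)$ of an arbiter is the supremum of $R_B(m)$ over all markets. The minimax regret $R^\star(m)$ is the infimum of $\mathcal R(m)$ over all arbiters.

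## 4 Multi-Scale Online Stochastic Mirror Descent Sampler

The sampler keeps one copy of each provider for each *scale* $r$. A copy with large $r$ gains weight quickly, but is charged an artificial loss $4r$ per round. This charge pays for its instability, so fast copies do little harm when the competitor switches rarely.

Let $r_0$ be the largest power of two not exceeding $\min\{1/8,\sqrt{(\log n)/T}\}$, and let $\mathcal G=\{r_0,2r_0,\dots,1/8\}$. Let $\mathcal X$ be the probability simplex on $\mathcal G\times[n]$, and put $\beta=\alpha/n$. For $x\in\mathcal X$, define

$$
W_r(x)=\sum_ix_{r,i},\qquad y_{r,i}(x)=x_{r,i}+\frac{W_r(x)}n .
$$

The regularizer is

$$
\Phi(x)=\sum_{r,i}\left[\frac{y_{r,i}(x)\log y_{r,i}(x)}r+\frac{\psi_r(x_{r,i})}K\right],
\qquad \psi_r''(s)=\frac1{(s+\beta r)(\beta+rs)}, \tag{3}
$$

with $\psi_r(0)=\psi_r'(0)=0$. Let $D_\Phi$ denote its Bregman divergence.

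The first part of (3) controls the bounded part of the loss estimates. Its shift is proportional to the current weight of the scale, so a switch within that scale costs at most $\log(n+1)/r$, however small the weight is. The second part controls the sampling noise. It behaves like an entropy below $\beta/r$ and like a log-barrier above, and its cost per switch involves $\log(1/r)$ in place of $\log(1/\alpha)$.

**Algorithm 1: Multi-Scale OSMD Sampler**

*Input:* $\alpha\in(0,1]$. Set $x^0_{r,i}=\pi_r/n$, where $\pi$ is the distribution on $\mathcal G$ with $\pi_r\propto1/r$.

For $t=0,\dots,T-1$:

1. Set $p_i^t=\sum_rx^t_{r,i}$. Draw $K$ providers independently from $p^t$, buy their updates and update the model.
2. With $\ell_i^t=1-v_i^t$, set
$$
\hat\ell_i^t=\frac{N_i^t\ell_i^t}{K(p_i^t+\beta)},\qquad c^t_{r,i}=\hat\ell_i^t+4r .
$$
3. Set $x^{t+1}=\arg\min_{x\in\mathcal X}\{\langle c^t,x\rangle+D_\Phi(x\,\|\,x^t)\}$.

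Step 3 is a strictly convex program in $O(n\log(2T))$ variables, which we assume is solved exactly. Unlike Zhao et al. (2023), we do not have a closed form for the update.

### 4.1 Analysis of Budget Allocation

**Theorem 4.1.** *For every $\alpha\in(0,1]$ and every market, Algorithm 1 satisfies*

$$
R_B(m)\lesssim F_\alpha(m)\qquad\text{for all }m\in[T].
$$

Up to a constant, this is at least as strong as (1) for every choice of parameters there and all $m$ together. To see this, note that

$$
\log\Big(n+\frac{\alpha B}m\Big)\le\log\frac n\alpha+\frac{\alpha^2B}{mn}.
$$

Given parameters $(\alpha_0,\eta)$ in (1), it then suffices to take $\alpha=\min\{1,\alpha_0+\eta n\}$.

The next theorem shows that no arbiter has a substantially better curve.

**Theorem 4.2.** *Let $\mathcal R$ be the regret curve of any arbiter, and set $\alpha=\mathcal R(1)/B$. Then $\alpha\in(0,1]$ and*

$$
\mathcal R(m)\gtrsim F_\alpha(m)\qquad\text{for all }m\in[T].
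$$

*This holds even for markets with a three-dimensional parameter and deterministic oracles.*

Thus the regret accepted against a single provider determines the best possible regret against every switching competitor. Optimizing $\alpha$ for one $m$ gives the minimax rate.

**Corollary 4.3.** *Let $\Lambda_1=\log n$ and $\Lambda_m=\log(n+B/m)$ for $m\ge2$. Then*

$$
R^\star(m)\asymp\min\Big\{B,\ \sqrt{mB\,(n\Lambda_m+K\log n)}\Big\}.
$$

*Algorithm 1 attains this rate with $\alpha=\min\{1,\sqrt{mn\Lambda_m/B}\}$.*

The product $nK$ in the tuned form of (1) becomes a sum, and the batch term has no logarithm of the budget. For a fixed budget, batching costs only a constant factor as long as $K\le n\Lambda_m/\log n$.

When $m$ is unknown, define the *price of adaptation*

$$
\rho=\inf_{\text{arbiters}}\ \max_{m\in[T]}\frac{\mathcal R(m)}{R^\star(m)} .
$$

**Corollary 4.4.** *Let $M=B/((n+K)\log n)$ and suppose $M\ge1$. Then*

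$$
\rho\asymp\max\left\{1,\Big(\frac{\sqrt M}{\kappa}\Big)^{1/3}\right\},\qquad \kappa=\frac{\log(nM)}{\log n}+\frac Kn .
$$

*Along any sequence of problems with $M\to\infty$, the price $\rho$ is bounded if and only if $K=\Omega(n\sqrt{T/\log n})$.*

By Corollary 4.3, the condition $M\to\infty$ is equivalent to $R^\star(1)=o(B)$. For fixed $n$ and $K$, the price is of order $T^{1/6}/(\log T)^{1/3}$. Large batches remove it.

### 4.2 Analysis of Revenue Allocation

Following Zhao et al. (2023), we pay one unit per purchase. Algorithm 1 then has the following properties.

- **Symmetry:** Relabeling the providers only relabels the distribution of payments, since $x^0$ and $\Phi$ are symmetric in the providers.
- **Efficiency:** The payments sum to $B$.
- **Weak providers:** Suppose some sequence in $\Gamma_m$ always selects a best provider. Then the expected total paid for updates that trail the best by at least $\Delta$ is $O(F_\alpha(m)/\Delta)$. Indeed, each such purchase adds at least $\Delta$ to the regret, and no purchase reduces it.

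## 5 Conclusion

We characterized the attainable regret curves for budget allocation up to universal constants, and showed that a one-parameter family of samplers attains them all. Batches are cheaper than (1) suggests, and large batches remove the need to know the number of switches.

Several questions remain. Our results are theoretical and the constants are not optimized. A closed-form update with the same guarantee would be useful in practice. Our lower bounds use the freedom to choose arbitrary oracles, and gradient oracles of smooth losses may allow better curves.

## A Technical Proofs

### A.1 Proof of Theorem 4.1

Every iterate has $W_r(x^t)>0$ for all $r$. Indeed, at a point with $W_r=0$, the objective in step 3 has derivative $-\infty$ in the direction of $x^0$. Hence $\Phi$ is differentiable at each iterate. First-order optimality and the three-point identity give

$$
\langle c^t,x^{t+1}-u\rangle\le D_\Phi(u\|x^t)-D_\Phi(u\|x^{t+1})-D_\Phi(x^{t+1}\|x^t),\qquad u\in\mathcal X .
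$$

Define

$$
Q^t=\langle c^t,x^t-x^{t+1}\rangle-D_\Phi(x^{t+1}\|x^t)-4\sum_rrW_r(x^t).
$$

We have $\langle c^t,x^t\rangle=\langle p^t,\hat\ell^t\rangle+4\sum_rrW_r(x^t)$. Taking $u$ to be the vertex $e_{r,i}$ therefore yields

$$
\langle p^t,\hat\ell^t\rangle-\hat\ell_i^t\le4r+Q^t+D_\Phi(e_{r,i}\|x^t)-D_\Phi(e_{r,i}\|x^{t+1}). \tag{4}
$$

**Step 1: $\mathbb EQ^t\le\alpha/2$.** We drop the index $t$ and mark quantities of round $t+1$ by a prime. Split $c_{r,i}=s_{r,i}+\zeta_i$, where

$$
s_{r,i}=\min\{\hat\ell_i,1\}+4r,\qquad \zeta_i=(\hat\ell_i-1)_+ .
$$

Let $\tilde s_{r,i}=s_{r,i}-\frac1{2n}\sum_js_{r,j}$. Then $|\tilde s_{r,i}|\le1+2r\le5/4$, and $\sum_is_{r,i}x_{r,i}=\sum_i\tilde s_{r,i}y_{r,i}(x)$ for every $x$.

Since $y$ is linear in $x$, the divergence $D_\Phi(x'\|x)$ is the sum of the scalar divergences of the terms in (3). Apply Lemma B.1(i) to each term $\tilde s_{r,i}(y_{r,i}-y'_{r,i})$ and Lemma B.1(ii) to each term $\zeta_i(x_{r,i}-x'_{r,i})$. Using $\sum_iy_{r,i}=2W_r$, we obtain

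$$
\langle c,x-x'\rangle-D_\Phi(x'\|x)\le\frac{25}8\sum_rrW_r+\frac K2\sum_{r,i}\zeta_i^2(x_{r,i}+\beta r)(\beta+rx_{r,i}). \tag{5}
$$

Condition on the past and on $\ell$. The count $N_i$ is binomial and $\mathbb E\hat\ell_i\le1$, so

$$
\mathbb E\zeta_i^2\le\operatorname{Var}(\hat\ell_i)\le\frac1{K(p_i+\beta)} .
$$

For each $i$, the numbers $(x_{r,i}+\beta r)/(p_i+\beta)$ sum over $r$ to at most one. The last term of (5) thus has conditional expectation at most

$$
\frac12\sum_i\Big(\beta+\sum_rrx_{r,i}\Big)=\frac\alpha2+\frac12\sum_rrW_r .
$$

The claim follows from $25/8+1/2\le4$.

**Step 2: the cost of switching and of starting.** Direct integration gives

$$
\int_0^\infty\psi_r''(s)\,ds=\frac{2\log(1/r)}{\beta(1-r^2)}\le\frac3\beta\log\frac1r .
$$

Also $\Phi(e_{r,i})=\Phi(e_{r,j})$ and $y_{r,i}/y_{r,j}\le n+1$. Hence, at every iterate $x$,

$$
\begin{aligned}
D_\Phi(e_{r,j}\|x)-D_\Phi(e_{r,i}\|x)
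&=\frac1r\log\frac{y_{r,i}}{y_{r,j}}+\frac{\psi_r'(x_{r,i})-\psi_r'(x_{r,j})}K\\
&\le\frac{\log(n+1)}r+\frac{3\log(1/r)}{K\beta}.
\end{aligned} \tag{6}
$$

At the start, $y_{r,i}(x^0)=2\pi_r/n$ and $\pi_r\ge r_0/(2r)$. The entropy part of $D_\Phi(e_{r,i}\|x^0)$ is therefore at most

$$
\frac2r\log\frac{n+1}{2\pi_r}+\sum_{r'}\frac{2\pi_{r'}}{r'}\le\frac{2\log(n+1)}r+\frac4{r_0},
$$

where we used $\log(r/r_0)\le r/r_0$.

In the other part, a coordinate $(r',j)\ne(r,i)$ contributes $K^{-1}\int_0^{x^0_{r',j}}s\psi_{r'}''(s)\,ds\le x^0_{r',j}/(K\beta)$. The coordinate $(r,i)$ contributes at most $K^{-1}\int_{\pi_r/n}^1\psi_r''(s)\,ds$. Consequently,

$$
D_\Phi(e_{r,i}\|x^0)\le\frac{2\log(n+1)}r+\frac4{r_0}+\frac{1+3\log(1/r)}{K\beta}. \tag{7}
$$

For $r=r_0$, we may replace $3\log(1/r)$ in (7) by $\log(2n)$, because $\pi_{r_0}\ge1/2$ and $\psi_r''(s)\le1/(\beta s)$.

**Step 3: the competitor chosen in hindsight.** Fix $m$ and $r\in\mathcal G$, and let $h=\lceil rT/m\rceil$. Let $\Gamma'$ consist of the sequences in $\Gamma_m$ that switch only at multiples of $h$.

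Replacing $a^t$ by $a^{h\lfloor t/h\rfloor}$ maps $\Gamma_m$ into $\Gamma'$ and alters at most $(m-1)(h-1)\le rT$ rounds. It therefore changes the regret by at most $rB$. There are $H\le m/r$ permitted switching times, so

$$
|\Gamma'|\le n^m\sum_{k\le m}\binom Hk\le n^mr^{-m}(1+r)^H\le(en/r)^m .
$$

For $m=1$, we have $|\Gamma'|=n$.

By the definition of $\hat\ell^t$,

$$
\mathrm{Reg}(a)=K\sum_t\big(\langle p^t,\hat\ell^t\rangle-\hat\ell^t_{a^t}\big)+K\beta\sum_{t,i}\hat\ell_i^t+K\sum_t\big(\hat\ell^t_{a^t}-\ell^t_{a^t}\big).
$$

We bound the first sum for all $a\in\Gamma'$ at once by summing (4), using (7) at the start and (6) at each switch. The variables $Q^t$ do not depend on $a$, so Step 1 applies. The second term has expectation at most $\alpha B$. By Lemma B.2, the expected maximum of the third is at most $\beta^{-1}\log|\Gamma'|$. Altogether,

$$
R_B(m)\le\frac32\alpha B+5rB+\frac{4K}{r_0}+\frac{(m+1)K\log(n+1)}r+\frac{4mn}\alpha\log\frac{en}r . \tag{8}
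$$

For $m=1$ and $r=r_0$, the last term may be replaced by $(2n/\alpha)\log(en)$.

**Step 4: the choice of scale.** Let $\bar r=\max\{\sqrt{m(\log n)/T},\ mn/(\alpha B)\}$. If $\bar r\ge1/8$, then $F_\alpha(m)\gtrsim B$ and the theorem is trivial. Otherwise $r_0\asymp\sqrt{(\log n)/T}$.

For $m=1$, take $r=r_0$. For $m\ge2$, take $r\in\mathcal G$ with $\bar r/2<r\le\bar r$, so that

$$
\log(en/r)\le\log(2e\alpha B/m)\lesssim\log(n+\alpha B/m).
$$

In both cases, (8) and $R_B(m)\le B$ give $R_B(m)\lesssim F_\alpha(m)$. ∎

### A.2 Proof of Theorem 4.2

Fix $m$ and put $u=\mathcal R(m)/B$. Use $J=\max\{1,\lfloor m/2\rfloor\}$ consecutive blocks of $L=\lceil T/m\rceil$ rounds. Then $J\ge m/3$ and $JL\le T$. All values in the remaining rounds equal $1/2$.

In each block we run a fresh copy of one of the processes in Lemmas B.4–B.6. These lemmas hold for every arbiter, so they apply conditionally on all earlier blocks. By Lemma B.3, the resulting regret is bounded by the curve $\mathcal R$.

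Lemma B.4 gives

$$
u\gtrsim\min\Big\{1,\sqrt{m(\log n)/T}\Big\}. \tag{9}
$$

In particular, $\alpha>0$. Moreover $\alpha\le u\le1$, because $\Gamma_1\subseteq\Gamma_m$. This accounts for the first two terms of the sum in (2).

Let $z=mn/(\alpha B)$. Since $\log(n+\alpha B/m)=\log n+\log(1+1/z)$, it remains to show that either $u\gtrsim1$, or

$$
u\gtrsim z\log n\quad\text{and, if }m\ge2,\quad u\gtrsim z\log(e+1/z). \tag{10}
$$

Set $\varepsilon=C_1u$. By (9), we can choose a universal $C_1\ge4800$ such that $\varepsilon\ge\min\{1,\sqrt{m(\log n)/T}\}$. If $\varepsilon>e^{-4}$, then $u\gtrsim1$. We may thus assume $\varepsilon\le e^{-4}$, which also gives $\varepsilon^2L\ge\log n$.

If $m\ge2$, we may use Lemma B.5, with $\lambda=\log(1/\varepsilon)$. If $\log(n-1)\ge100$, we may use Lemma B.6, with $\lambda=\log n$. In either case, let $X_j,Y_j\ge0$ be the expectations of the quantities (12) in block $j$.

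The constant competitor $n$ shows that $\sum_jX_j\le\alpha B$. The block competitors concatenate to a sequence in $\Gamma_m$, so $\sum_j(X_j+Y_j)\le uB$. Sum the inequality of the lemma over the blocks, divide by $m$, and use $mKL\ge B$. This gives

$$
\frac u\varepsilon+\frac{\varepsilon}{z\lambda}\ge\frac1{2400},\qquad\text{and hence}\qquad \varepsilon\ge\frac{z\lambda}{4800}. \tag{11}
$$

Suppose $m\ge2$. If $\varepsilon\le\sqrt z$, then $\log(1/\varepsilon)\ge\max\{4,\frac12\log(1/z)\}\gtrsim\log(e+1/z)$, and (11) gives the second claim in (10). If $\varepsilon>\sqrt z$, then $z<1$, and that claim follows from $\sqrt z\gtrsim z\log(e+1/z)$.

The first claim in (10) follows from (11) when $\log(n-1)\ge100$. Otherwise $n$ is bounded by a universal constant. For $m\ge2$, the first claim then follows from the second. For $m=1$, (9) gives $\alpha=u\gtrsim B^{-1/2}$, so $z\log n\lesssim1/(\alpha B)\lesssim u$. ∎

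### A.3 Proof of Corollary 4.3

The two theorems give $R^\star(m)\asymp\inf_\alpha F_\alpha(m)$. The stated choice of $\alpha$ proves the upper bound.

For the lower bound, it suffices to show that the first and third terms of the sum in (2) add up to $\Omega(\sqrt{mnB\Lambda_m})$. For $m=1$, this is the AM–GM inequality. For $m\ge2$ and $\alpha\ge(m/B)^{3/4}$, we have $\log(n+\alpha B/m)\ge\Lambda_m/4$, and AM–GM applies again. For smaller $\alpha$, the third term is at least $mn(B/m)^{3/4}\log2$. This suffices because $\Lambda_m\lesssim n\sqrt{B/m}$. ∎

### A.4 Proof of Corollary 4.4

Put

$$
\sigma=\max\{1,(\sqrt M/\kappa)^{1/3}\},\qquad \alpha_\star=\frac\sigma{\sqrt M},\qquad \mu=\frac{\alpha_\star B}{n\log n}.
$$

Then $M^{-1/2}\le\alpha_\star\le M^{-1/3}$ and $\mu\ge1$. Also $\alpha_\star\kappa\ge\sigma^{-2}$, with equality when $\sigma>1$.

For real $s>0$, let $G(s)=\sqrt{sB\,(n\log(n+B/s)+K\log n)}$. This function is increasing, and $G(s)/\sqrt s$ is decreasing. Since $\log(n+B/\mu)\asymp\log(nM)$, we have $G(\mu)\asymp B\sqrt{\alpha_\star\kappa}$. Corollary 4.3 gives $R^\star(m)\ge R^\star(1)\asymp B/\sqrt M$.

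**Upper bound.** Run Algorithm 1 with $\alpha_\star$. Both $\alpha_\star B$ and $(n/\alpha_\star)\log n$ are at most $\sigma B/\sqrt M$. The batch term, truncated at $B$, is $O(R^\star(m))$.

For the remaining term, let $m\ge2$ and $\theta=m/\mu$. Then

$$
\min\Big\{B,\frac{mn}{\alpha_\star}\log\Big(n+\frac{\alpha_\star B}m\Big)\Big\}
=B\min\Big\{1,\frac{\theta\log(n+n(\log n)/\theta)}{\log n}\Big\}\lesssim B\min\{1,\sqrt\theta\}.
$$

On the other hand, $G(m)\ge\min\{1,\sqrt\theta\}G(\mu)$, so $R^\star(m)\gtrsim B\min\{1,\sqrt\theta\}/\sigma$. Hence $\rho\lesssim\sigma$.

**Lower bound.** Since $\rho\ge1$, assume $\sigma>1$. Take any arbiter and let $\alpha=\mathcal R(1)/B$. If $\alpha\ge\alpha_\star$, its ratio at $m=1$ is $\Omega(\sigma)$.

Otherwise take $m=\min\{T,\lceil\mu\rceil\}$. Theorem 4.2 gives $\mathcal R(m)\gtrsim B$, through the batch term if $m=T$ and through the third term if $m\ge\mu$. But $R^\star(m)\lesssim G(2\mu)\lesssim B/\sigma$, so the ratio is again $\Omega(\sigma)$.

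**The threshold.** As $M\to\infty$, we have $\log(nM)/\log n\le1+\log_2M=o(\sqrt M)$. Thus $\rho$ is bounded if and only if $K=\Omega(n\sqrt M)$. This condition forces $K\ge n$ eventually, and then $M\asymp T/\log n$. The converse follows from $M\le T/\log n$. ∎

## B Useful Lemmas

**Lemma B.1.** *(i) If $y,r>0$, $y'\ge0$ and $|rs|\le1$, then*

$$
s(y-y')-\frac1r\Big(y'\log\frac{y'}y-y'+y\Big)\le rys^2 .
$$

*(ii) If $\psi''$ is positive and decreasing on $[0,1]$, $x,x'\in[0,1]$ and $\zeta\ge0$, then*

$$
\zeta(x-x')-\frac1KD_\psi(x'\|x)\le\frac{K\zeta^2}{2\psi''(x)} .
$$

*Proof.* In (i), the maximum over $y'$ is attained at $ye^{-rs}$ and equals $(y/r)(e^{-rs}-1+rs)\le rys^2$. In (ii), the left side is nonpositive if $x'\ge x$. Otherwise $D_\psi(x'\|x)\ge\psi''(x)(x-x')^2/2$, and we maximize the resulting quadratic. ∎

**Lemma B.2** (batch form of an inequality of Neu, 2015). *For every fixed nonempty $\Gamma'\subseteq[n]^T$, Algorithm 1 satisfies*

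$$
\mathbb E\max_{a\in\Gamma'}K\sum_t\big(\hat\ell^t_{a^t}-\ell^t_{a^t}\big)\le\frac{\log|\Gamma'|}\beta .
$$

*Proof.* Condition on the past and on $\ell^t$, and drop $t$. Let $\theta=\beta\ell_i/(p_i+\beta)$. If $p_i>0$, then $e^\theta-1\le\theta/(1-\theta)\le\beta\ell_i/p_i$. Thus

$$
\mathbb Ee^{K\beta\hat\ell_i}=\big(1+p_i(e^\theta-1)\big)^K\le e^{K\beta\ell_i},
$$

and this also holds if $p_i=0$. Iterating gives $\mathbb E\exp\big(K\beta\sum_t(\hat\ell^t_{a^t}-\ell^t_{a^t})\big)\le1$ for each fixed $a$. Sum over $a\in\Gamma'$ and apply Jensen's inequality. ∎

A *value process* specifies $v^t\in[0,1]^n$ as a function of $N^0,\dots,N^{t-1}$ and of a random seed independent of the arbiter's randomness. The arbiter sees only the values it buys.

**Lemma B.3.** *A market arbiter with regret curve $\mathcal R$ induces an arbiter for value processes such that $\mathbb E\max_{a\in\Gamma_m}\mathrm{Reg}(a)\le\mathcal R(m)$ for every process and every $m$.*

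*Proof.* Fix the seed. Take $w^0=0\in\mathbb R^3$ and $U(w)=\min\{1,(w_1)_+\}$. At reachable points, define

$$
\mathcal O_i(w)=\frac1{\gamma^t}\Big(v_i^t-w_1,\ 1,\ K(K+1)^{nt+i-1}\Big),\qquad t=w_2 .
$$

By induction, $w_2^t=t$ and the base-$(K+1)$ digits of $w_3^t$ list all earlier counts. So $v_i^t$ is a function of $w^t$, and the oracles are well defined and deterministic. We have $U(w^t+\gamma^tg_i^t)=v_i^t$, and $g_i^t$ reveals nothing beyond $v_i^t$ and the arbiter's own history. The regret is at most $\mathcal R(m)$ for each seed, and we average over seeds. ∎

The remaining lemmas concern one block, with rounds $t=0,\dots,L-1$.

**Lemma B.4.** *There is a value process on which every arbiter has expected regret at least $\frac K5\sqrt{L\min\{L,\lfloor\log_2n\rfloor\}}$ against the best single provider.*

*Proof.* Let $k=\min\{L,\lfloor\log_2n\rfloor\}$. Split the block into intervals $I_1,\dots,I_k$, each of length at least $L/(2k)$. Give each provider a vector $\omega_i\in\{\pm1\}^k$, using every vector at least once. For $t\in I_j$, let $v_i^t=(1+\omega_{ij}\epsilon_t)/2$, where the $\epsilon_t$ are independent fair signs.

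Every purchase has mean $1/2$. The best provider's total exceeds $L/2$ by $\frac12\sum_j|\sum_{t\in I_j}\epsilon_t|$. A sum of $h$ fair signs has second moment $h$ and fourth moment at most $3h^2$, so by Hölder's inequality its mean absolute value is at least $\sqrt{h/3}$. The regret is therefore at least $K\sqrt{kL}/(2\sqrt6)$. ∎

In the last two lemmas, provider $n$ has constant value $1/2$, and $d=n-1$. For a possibly random competitor $a$, define

$$
X=\mathbb E\sum_{t,i}N_i^t\Big(\frac12-v_i^t\Big),\qquad Y=K\,\mathbb E\sum_t\Big(v^t_{a^t}-\frac12\Big). \tag{12}
$$

The expected regret is $X$ against provider $n$ and $X+Y$ against $a$. We use the inequality $\log\frac{1+2\delta}{1-2\delta}\le5\delta$ for $0\le\delta\le1/4$, which follows from convexity and $\log3\le5/4$.

**Lemma B.5.** *Let $0<\varepsilon\le e^{-4}$. There are a value process and a competitor with at most one switch such that, for every arbiter, $X,Y\ge0$ and*

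$$
\frac Y{\varepsilon KL}+\frac{\varepsilon X}{n\log(1/\varepsilon)}\ge\frac1{80}.
$$

*Proof.* With probability $9/10$, no provider is ever *good*. Write $\mathbb P_0$ and $\mathbb E_0$ for this case. Otherwise draw $(i,s)$ uniformly from $[d]\times\{0,\dots,L-1\}$, and let $i$ be good from round $s$ on. The competitor uses the good provider when there is one, and provider $n$ otherwise.

For $i\in[d]$, draw $v_i^t$ as a fresh Bernoulli variable with mean $\frac12+\delta_i^t$ if $i$ is good and $\frac12-\delta_i^t$ otherwise. The gaps depend only on past observations, through

$$
Z_i^0=\frac1L,\qquad
\delta_i^t=\frac14\min\Big\{1,\frac\varepsilon{Z_i^t}\Big\}\mathbf 1\{Z_i^t\le4\},\qquad
Z_i^{t+1}=Z_i^t\xi_i^t+\frac1L .
$$

Here $\xi_i^t=\big(\frac{1+2\delta_i^t}{1-2\delta_i^t}\big)^{2v_i^t-1}$ if $N_i^t\ge1$, and $\xi_i^t=1$ otherwise.

For $s\le t$, the likelihood ratio of $(i,s)$ to $\mathbb P_0$ on the observations before round $t$ is $\prod_{k=s}^{t-1}\xi_i^k$. The sum of these ratios over $s\le t$ equals $LZ_i^t$. Hence $\mathbb E_0Z_i^t\le1$. Moreover, for any function $f$ of those observations and $N^t$,

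$$
\mathbb E\big[f\,\mathbf 1\{i\text{ is good at }t\}\big]=\frac{\mathbb E_0[Z_i^tf]}{10d}. \tag{13}
$$

Let $A=\mathbb E_0\sum_{t,i}N_i^t\delta_i^t$ and $\nu=(dL)^{-1}\sum_{t,i}\mathbb P_0(Z_i^t<\varepsilon)$, with $i$ ranging over $[d]$. Since $\delta_i^t=0$ when $Z_i^t>4$, (13) gives

$$
X\ge\mathbb E_0\sum_{t,i}N_i^t\delta_i^t\Big(\frac9{10}-\frac{Z_i^t}{10d}\Big)\ge\frac A2 . \tag{14}
$$

We have $Z_i^t\delta_i^t=\varepsilon/4$ when $\varepsilon\le Z_i^t\le4$, and $\mathbb P_0(Z_i^t>4)\le1/4$. So (13) also gives

$$
Y=\frac K{10d}\sum_{t,i}\mathbb E_0[Z_i^t\delta_i^t]\ge\frac{\varepsilon KL}{40}\Big(\frac34-\nu\Big). \tag{15}
$$

These formulas show that $X,Y\ge0$.

To bound $\nu$, let $\phi(z)=\int_0^z(\log(1/s))_+\,ds$. This function is concave and nondecreasing, takes values in $[0,1]$, and $\phi(z)+z\log z$ is convex. By concavity,

$$
\phi(Z_i^t)-\phi(Z_i^t-1/L)\ge\frac{\log(1/\varepsilon)}L\,\mathbf 1\{Z_i^t<\varepsilon\}. \tag{16}
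$$

Under $\mathbb P_0$, given the past and $N^t$, the variable $\xi=\xi_i^t$ has mean one. With $\delta=\delta_i^t$, the conditional mean of $\xi\log\xi$ is

$$
2\delta\log\frac{1+2\delta}{1-2\delta}\,\mathbf 1\{N_i^t\ge1\}\le10\delta^2N_i^t .
$$

Jensen's inequality for $\phi(z)+z\log z$, together with $Z_i^t\delta_i^t\le\varepsilon/4$, now yields

$$
\mathbb E_0\phi(Z_i^{t+1}-1/L)\ge\mathbb E_0\phi(Z_i^t)-\frac52\varepsilon\,\mathbb E_0[N_i^t\delta_i^t]. \tag{17}
$$

Summing (16) and (17) over $t$ and $i$ gives $d\ge d\nu\log(1/\varepsilon)-\frac52\varepsilon A$. By (14), $d\ge n/2$ and $\log(1/\varepsilon)\ge4$,

$$
\nu\le\frac14+\frac{10\varepsilon X}{n\log(1/\varepsilon)} .
$$

Substituting this into (15) proves the lemma. ∎

**Lemma B.6.** *Let $\log d\ge100$, $0<\varepsilon\le1/4$ and $\varepsilon^2L\ge\log n$. Let the competitor be the best single provider in hindsight. There is a value process such that, for every arbiter, $X,Y\ge0$ and*

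$$
\frac Y{\varepsilon KL}+\frac{\varepsilon X}{n\log n}\ge\frac1{800}.
$$

*Proof.* Each $i\in[d]$ is independently good with probability $1/16$ and starts *active*. While it is active, its values are fresh Bernoulli variables with mean $\frac12+\varepsilon$ if it is good and $\frac12-\varepsilon$ otherwise. It is *retired* once its posterior probability of being good, given the observations, is at least $1/4$ at the end of a round. Its value is $1/2$ from then on.

The posterior is a martingale, so each provider is retired with probability at most $1/4$. The likelihood of the observations factorizes over providers, so their types are independent given the observations.

Let $\tau_i$ count the rounds in which $i$ is active and bought. Let $s_i$ be the sum of $v_i^t-\frac12$ over those rounds. A purchase from an active provider has conditional mean at most $\frac12-\frac\varepsilon2$. Hence

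$$
X\ge\frac\varepsilon2\sum_i\mathbb E\tau_i\ge0 .
$$

Also $Y\ge0$, since the competitor may choose provider $n$.

Put $\mu=(\log d)/(200\varepsilon^2)$. If $\sum_i\mathbb E\tau_i>d\mu$, then $X\ge d\log d/(400\varepsilon)\ge n\log n/(800\varepsilon)$, and we are done. Assume therefore that $\sum_i\mathbb E\tau_i\le d\mu$.

Call $i$ *overlooked* if it is never retired, $\tau_i\le8\mu$ and $s_i\ge-10\varepsilon\mu$. This is determined by the observations. By Markov's inequality, the expected fraction of providers in $[d]$ with $\tau_i>8\mu$ is at most $1/8$.

Center each term of $s_i$ at its mean given the type of $i$, and call the resulting martingale sum $V_i$. Then $s_i\ge V_i-\varepsilon\tau_i$ and $\mathbb EV_i^2\le\mathbb E\tau_i/4$. If $\tau_i\le8\mu$ and $s_i<-10\varepsilon\mu$, then $V_i<-2\varepsilon\mu$. By Chebyshev's inequality, the expected fraction of such providers is at most $1/(16\varepsilon^2\mu)\le1/8$.

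The expected fraction not overlooked is thus at most $\frac14+\frac18+\frac18=\frac12$. With probability at least $1/3$, at least $d/4$ providers are overlooked. Each of them has log-likelihood ratio

$$
2s_i\log\frac{1+2\varepsilon}{1-2\varepsilon}\ge-100\varepsilon^2\mu=-\frac12\log d ,
$$

and so has posterior at least $1/(16\sqrt d)$. By conditional independence, a good overlooked provider exists with probability at least $\frac13(1-e^{-\sqrt d/64})\ge\frac16$.

Now condition on all types and all observations. Unobserved values influence nothing else, so they keep their prescribed means. For a good overlooked provider, the conditional mean of $\sum_t(v_i^t-\frac12)$ is

$$
s_i+\varepsilon(L-\tau_i)\ge\varepsilon(L-18\mu)\ge\frac{\varepsilon L}2,
$$

because $L\ge200\mu$. For provider $n$, it is zero. The conditional mean of a maximum is at least the maximum of the conditional means, so $Y\ge\varepsilon KL/12$. ∎
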